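# Common Knowledge in Standpoint LTL: Bounded or Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In standpoint linear temporal logic (SLTL), every agent reasons with a transition system of its own over some of the atomic propositions. We add common knowledge to this logic and ask for which distributions of the propositions model checking remains decidable. For the pure observation-based semantics, in which agents have perfect recall, we give an exact criterion for each group of agents. If it holds, common knowledge equals a fixed number of iterations of "everybody knows", independently of the transition systems and the elapsed time. If it fails, model checking is undecidable for one fixed formula.

When each agent observes all propositions of its own system, the logic with all groups is decidable iff the agents' sets of propositions contain no triangle. In that case $2N-1$ iterations suffice for $N$ agents, and this bound is optimal. When the agents' systems may contain unobserved propositions, a second obstruction appears and the optimal bound becomes $2^{\Theta(N)}$. Under the other four semantics of SLTL, $2N$ iterations always suffice.

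## 1 Introduction

Agreement among agents is usually expressed by common knowledge: everybody knows a fact, everybody knows that everybody knows it, and so on [10]. This operator is a classical obstacle to verification. Under synchronous perfect recall, model checking LTL with knowledge operators is decidable, but it becomes undecidable once common knowledge is added [14].

Standpoint LTL [11, 7] describes agents who need not share a model of the system. In the model-checking framework of Aghamov et al. [1], agent $a$ has its own transition system $\mathcal T_a$ over a set $P_a$ of propositions, and it guesses all other propositions freely. Five semantics are considered there, and common knowledge is left out. The translation into epistemic LTL given in [1] suggests that adding it would again cause undecidability.

We show that this depends on how the sets $P_a$ overlap. Two agents with arbitrary sets reach common knowledge at the third level of "everybody knows", however long the history is. Agents on a ring, with one proposition for each pair of neighbours, also reach it at a bounded level if there are at least four of them. For a ring of three, model checking is undecidable.

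**Main contributions.** We also cover the generalization proposed in [1, Remark 3.4], where $\mathcal T_a$ is defined over a set $R_a\supseteq P_a$ and only $P_a$ is observed. The first three results concern the pure observation-based semantics.

– We characterize the groups whose common knowledge has a decidable model-checking problem. They are exactly the groups for which the operator can be eliminated, and exactly those for which history-DFAs in the sense of [1] always exist (Theorem 3.4).

– We determine the level at which common knowledge is reached. For triangle-free groups with $R_a=P_a$, the optimal bound is $2N-1$. For arbitrary decidable groups it is $2^{\Theta(N)}$ (Theorem 3.5).

– For fixed sets $P_a,R_a$, we show that formulas with decidable groups and modal nesting depth $d$ can be checked in $(d-1)$-EXPSPACE, and thus in PSPACE for $d=1$ (Theorem 5.2).

– Under the other four semantics, we show that common knowledge is always reached at level $2N$ (Lemma 4.4).

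**Related work.** Known decidable cases of common knowledge with perfect recall include until-free formulas [14], broadcast environments [9], and linearly ordered observations (see [4]). Our criterion restricts neither the temporal operators nor the transition systems, and it allows incomparable observations. The complexity of epistemic temporal logics without common knowledge is studied in [5, 3]. Agents that observe subsets of variables appear in [15], in a static setting with one shared model. Berwanger and Mathew [2] relate recurring common knowledge of the current state to recurring mutual knowledge, whereas our equivalence holds at every time and for every formula.

Two of our tools have earlier sources. Simulating machines along chains of indistinguishable histories goes back to [13, 14]. For $R_a=P_a$, Lemma 3.3 is the known equivalence between triangle-freeness and the strong Helly property of hypergraphs [12, 8].

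Two combinatorial proofs are given in the appendix.

## 2 Preliminaries

**Traces and transition systems.** Transition systems are finite, have a total transition relation and one initial state, and label their states with sets of propositions. $\mathit{Traces}(\mathcal T)$ is the nonempty set of infinite traces from the initial state. For a word $\rho$ over $2^P$ and $Q\subseteq P$, we write $\rho|_Q$ for the letterwise projection to $Q$. The *track* of $p\in P$ is the binary word formed by its truth values.

**Architectures and structures.** An *architecture* $\mathfrak A$ consists of a finite set $P$ of propositions, a finite set $\mathit{Ag}$ of agents, and sets $P_a\subseteq R_a\subseteq P$ for $a\in \mathit{Ag}$. It is *basic* if $R_a=P_a$ for all $a$, which is the main setting of [1]. A *structure* $\mathfrak T$ over $\mathfrak A$ consists of a transition system $\mathcal T_0$ over $P$ and a transition system $\mathcal T_a$ over $R_a$ for each agent $a$.

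**Standpoint LTL.** SLTL extends LTL by formulas $\langle\!\langle a\rangle\!\rangle\varphi$, with dual $[\![a]\!]\varphi=\neg\langle\!\langle a\rangle\!\rangle\neg\varphi$. We evaluate formulas at pairs $(\rho,n)\in(2^P)^\omega\times\mathbb N$. This is equivalent to using the future-history pairs of [1]. The LTL operators have their usual meaning. Under the *pure observation-based semantics*,

> $(\rho,n)\models\langle\!\langle a\rangle\!\rangle\varphi$ iff there is $\rho'\in(2^P)^\omega$ such that $\rho'|_{R_a}\in \mathit{Traces}(\mathcal T_a)$, the words $\rho$ and $\rho'$ agree on $P_a$ at positions $0,\dots,n$, and $(\rho',n)\models\varphi$.

We use this semantics everywhere except in Section 4.3. We write $\mathfrak T\models\varphi$ if $(\rho,0)\models\varphi$ for all $\rho\in \mathit{Traces}(\mathcal T_0)$. Two formulas are *equivalent* over $\mathfrak A$ if they hold at the same pairs in every structure over $\mathfrak A$.

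Given a structure, the semantic clauses translate each SLTL formula into monadic second-order logic over $(\mathbb N,<)$. By Büchi's theorem [6], model checking SLTL is therefore decidable. For the same reason, for every SLTL formula $\varphi$ the language
$$\mathit{Hist}(\varphi)=\{h\in(2^P)^+ : (h\,\varnothing^\omega,|h|-1)\models\varphi\}$$
is regular.

## 3 SLTL with common knowledge

### 3.1 Syntax and semantics

A *group* is a nonempty set $G\subseteq \mathit{Ag}$. Put $E_G\varphi=\bigwedge_{a\in G}[\![a]\!]\varphi$. The logic $\mathrm{SLTL}[C_G]$ extends SLTL by formulas $C_G\varphi$, which hold iff $E_G^k\varphi$ holds for all $k\ge1$. Since a standpoint may be mistaken, $C_G\varphi$ need not imply $\varphi$.

The dual $\overline C_G\varphi=\neg C_G\neg\varphi$ holds iff
$$\langle\!\langle a_1\rangle\!\rangle\cdots\langle\!\langle a_m\rangle\!\rangle\varphi$$
holds for some nonempty word $a_1\dots a_m$ over $G$. We call $\langle\!\langle a\rangle\!\rangle\varphi$ and $\overline C_G\varphi$ *modal formulas*. Their truth at $(\rho,n)$ depends only on the history $\rho[0\dots n]$, so they are described by their languages $\mathit{Hist}$.

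**Definition 3.1.** $G$ *collapses at level* $k\geq 1$ if $C_G\varphi$ and $E_G^k\varphi$ are equivalent over $\mathfrak A$ for all $\varphi$.

The formula $\langle\!\langle a\rangle\!\rangle\varphi$ implies $\langle\!\langle a\rangle\!\rangle\langle\!\langle a\rangle\!\rangle\varphi$, because a witness can be used twice. Hence $G$ collapses at level $k$ iff words of length at most $k$ always suffice to witness $\overline C_G\varphi$.

### 3.2 Obstructions

**Definition 3.2.** An *obstruction* is a set of agents of one of two kinds:

– a *triangle* $\{a,b,c\}$, where $P_a\cap P_b\not\subseteq P_c$, $\;P_b\cap P_c\not\subseteq P_a$ and $P_c\cap P_a\not\subseteq P_b$;

– a *crossing pair* $\{a,b\}$, where $R_a\cap P_b\not\subseteq P_a$ and $R_b\cap P_a\not\subseteq P_b$.

For $a,b\in G$, write $a\leadsto b$ if there are $d_0=a,d_1,\dots,d_r=b$ in $G$, with $r\ge1$, such that $R_{d_j}\cap P_{d_{j+1}}=\varnothing$ for all $j<r$. The group $G$ is *tame* if every obstruction $H\subseteq G$ contains agents $a,b$, possibly equal, with $a\leadsto b$.

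In a crossing pair, each agent models a proposition that it does not observe but its partner does. Basic architectures have no crossing pairs. In a basic architecture, $G$ is tame iff every triangle in $G$ has a member that shares no proposition with some agent of $G$.

For a nonempty set $H$ of agents, let $I(H)=\bigcap_{c\in H}P_c$. A *hub* of $H$ is a pair $(a,b)\in H\times H$, possibly with $a=b$, such that $R_a\cap P_b\subseteq I(H)$.

**Lemma 3.3.** *An obstruction has no hub. Every nonempty set of agents without a hub contains an obstruction.*

*Proof.* Any two members of a triangle, equal or not, both observe a proposition that some member does not observe. For a crossing pair $\{a,b\}$, the definition excludes the hubs $(a,b)$ and $(b,a)$. It also gives $P_a\not\subseteq P_b$ and $P_b\not\subseteq P_a$, which excludes $(a,a)$ and $(b,b)$.

Conversely, let $H$ be a minimal nonempty set without a hub. Singletons have hubs, so $|H|\ge2$. If $|H|=2$, then $H$ is a crossing pair. Suppose $|H|\ge3$. For each $c\in H$, the set $H\setminus\{c\}$ has a hub that is not a hub of $H$. Thus $I(H\setminus\{c\})\neq I(H)$, so some proposition is observed by all members of $H$ except $c$. Any three members then form a triangle. ∎

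### 3.3 The classification

**Theorem 3.4.** *Fix an architecture $\mathfrak A$ and a group $G$. Under the pure observation-based semantics, the following are equivalent.*

1. *$G$ is tame.*
2. *$G$ collapses at some finite level.*
3. *Every formula of $\mathrm{SLTL}[C_G]$ is equivalent to an SLTL formula.*
4. *In every structure, $\mathit{Hist}(\chi)$ is regular for every modal formula $\chi$ of $\mathrm{SLTL}[C_G]$.*
5. *Model checking $\mathrm{SLTL}[C_G]$ over $\mathfrak A$ is decidable.*

*If they fail, model checking is undecidable for a fixed formula $\Box(\alpha\to C_G\beta)$, where $\alpha$ and $\beta$ are LTL formulas.*

**Theorem 3.5.** *Let $|G|=N$. Under the pure observation-based semantics:*

*(a) If $\mathfrak A$ is basic and $G$ contains no triangle, then $G$ collapses at level $2N-1$. For every $N\ge2$, some such group does not collapse at level $2N-2$.*

*(b) If $G$ is tame, then it collapses at level $(N+1)(2^N-1)$. For every even $N\geq 2$, some group without obstructions does not collapse below level $2^{N/2+1}-2$.*

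Theorem 3.5 is proved in Section 4 and gives (1)⇒(2). From (2) we get (3) and (5) by replacing $C_G$ with $E_G^k$, and (3) implies (4) by Section 2. Lemma 5.1 shows that (4) and (5) both fail if $G$ is not tame.

An obstruction has no hub, so $R_a\cap P_b\ne\varnothing$ for all its members $a,b$. Considered as a group by itself, it is therefore not tame. This gives:

**Corollary 3.6.** *Under the pure observation-based semantics, model checking SLTL with common knowledge for all groups is decidable over $\mathfrak A$ iff $\mathfrak A$ has no obstruction. For basic $\mathfrak A$, this means that it has no triangle.*

**Example 3.7.** Consider the basic architecture with $P_a=\{p,q\}$, $P_b=\{q,r\}$, $P_c=\{r,p\}$ and $P_d=\{s\}$. Every pair of agents collapses at level 3. The group $\{a,b,c\}$ is a triangle, so its common knowledge is undecidable. The larger group $\{a,b,c,d\}$ is tame, since $a\leadsto d\leadsto a$. Adding an agent to a group can thus restore decidability.

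**Remark 3.8.** Suppose $R_a=P$ for all $a$, so that every agent models all propositions, as in epistemic LTL. Then there is no obstruction iff the sets $P_a$ form a chain. This is the familiar condition of hierarchical information. Outside it, two agents already cause undecidability. In a basic architecture, two agents never do.

## 4 The collapse of common knowledge

### 4.1 View graphs

Fix a structure, a group $G$ and a pair $(\rho,n)$. From now on, "agree" means "agree at positions $0,\dots,n$". The *view graph* has a source $\rho$ and vertices $(a,\sigma)$, where $a\in G$ and $\sigma\in \mathit{Traces}(\mathcal T_a)$. Its edges are:

– $\rho\to(b,\tau)$ if $\rho$ and $\tau$ agree on $P_b$;

– $(a,\sigma)\to(b,\tau)$ if $\sigma$ and $\tau$ agree on $R_a\cap P_b$.

A vertex $(a,\sigma)$ is a *$\varphi$-target* if $(\rho',n)\models\varphi$ for some $\rho'$ with $\rho'|_{R_a}=\sigma$.

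**Lemma 4.1.** *$(\rho,n)\models\langle\!\langle a_1\rangle\!\rangle\cdots\langle\!\langle a_m\rangle\!\rangle\varphi$ iff there is a path $\rho\to(a_1,\sigma_1)\to\dots\to(a_m,\sigma_m)$ that ends in a $\varphi$-target.*

*Proof.* Given successive witnesses $\rho_1,\dots,\rho_m$ for the modalities, put $\sigma_i=\rho_i|_{R_{a_i}}$.

Conversely, given the path, let $\rho_m$ witness that its last vertex is a target. For $i=m-1,\dots,1$, let $\rho_i$ equal $\sigma_i$ on $R_{a_i}$ and $\rho_{i+1}$ on all other propositions. Then $\rho_i$ and $\rho_{i+1}$ agree on $P_{a_{i+1}}$. Inside $R_{a_i}$ this is the edge condition, and outside it holds by construction. Finally, $\rho$ and $\rho_1$ agree on $P_{a_1}$. ∎

It therefore suffices to bound the length of a shortest path from the source to a target. Call a word $a_1\dots a_m$ *reduced* if adjacent letters differ and, whenever $t\ge s+2$,
$$R_{a_s}\cap P_{a_t}\not\subseteq P_{a_{s+1}}\cap\dots\cap P_{a_{t-1}}. \tag{1}$$

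**Lemma 4.2.** *The agents along a shortest path from the source to a $\varphi$-target form a reduced word.*

*Proof.* If $a_i=a_{i+1}$, then $\sigma_i$ and $\sigma_{i+1}$ agree on $P_{a_i}$, so the $i$-th vertex can be deleted. If (1) fails, every $p\in R_{a_s}\cap P_{a_t}$ belongs to $R_{a_u}\cap P_{a_{u+1}}$ for all $s\le u<t$. Each of these edges preserves the history of $p$. Hence there is an edge from the $s$-th vertex to the $t$-th. ∎

### 4.2 Bounds on the level

The linear bound is a statement about families of sets. It is proved in Appendix A.

**Lemma 4.3.** *In a basic architecture, a reduced word over a triangle-free group of $N$ agents has length at most $2N-1$.*

*Proof of Theorem 3.5.* The upper bound in (a) follows from Lemmas 4.1–4.3. Both lower bounds are proved in Appendix B.

For the upper bound in (b), fix a shortest path from the source to a target. We show by induction on $k$ that a contiguous segment of this path, excluding the source and involving at most $k$ agents, has at most $\ell_k=(N+1)(2^k-1)$ vertices. The case $k=0$ is trivial.

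Let $H$ be the set of agents of a nonempty segment. We claim that there are $a,b\in H$ such that every $a$-vertex of the segment reaches every $b$-vertex of the segment in at most $N$ steps.

– Suppose $H$ has a hub $(a,b)$. Every edge of the segment preserves the history of $I(H)$, so all its vertices agree on $I(H)\supseteq R_a\cap P_b$. One step suffices.

– Otherwise $H$ contains an obstruction, by Lemma 3.3. Tameness gives $a,b\in H$ with $a\leadsto b$, and a shortest witnessing sequence $d_0,\dots,d_r$ has $r\le N$. Every agent has a vertex, and every $d_j$-vertex has an edge to every $d_{j+1}$-vertex. So $r$ steps suffice.

Let $s$ be the first position of $a$ in the segment. As the path is shortest, $b$ does not occur in the segment after position $s+N$. The segment thus consists of a part without $a$, at most $N+1$ further vertices, and a part without $b$. Its length is at most $2\ell_{k-1}+N+1=\ell_k$. ∎

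### 4.3 The other four semantics

The remaining semantics of [1] can be described by a context $Q\subseteq P$. The modality $\langle\!\langle a\rangle\!\rangle$ compares histories on a set $O$ in place of $P_a$, and evaluates its argument in context $O$. The set $O$ is $\varnothing$ for the step semantics, $P$ for the public-history semantics, $Q\cap P_a$ for the decremental semantics, and $Q\cup P_a$ for the incremental semantics. We define $C_G$ as before. Repeating a modality does not change the context, so the observation after Definition 3.1 still applies.

**Lemma 4.4.** *Under these four semantics, in every architecture and context, every group of $N$ agents collapses at level $2N$. In particular, model checking with common knowledge is decidable.*

*Proof.* Take a shortest word witnessing $\overline C_G\varphi$, and let $O_1,\dots,O_m$ be its successive observation sets. This sequence is monotone and changes only when an agent occurs for the first time. So it consists of at most $N$ constant blocks.

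Suppose $O_{i-1}=O_i=O_{i+1}$. Deleting the $i$-th modality leaves all later contexts unchanged, and the $(i-1)$-st and $(i+1)$-st witnesses agree on $O_{i+1}$. This contradicts minimality. Each block therefore has length at most two. Decidability follows by eliminating $C_G$, since the translation into monadic second-order logic applies to these semantics too. ∎

For the step semantics, this parallels the decidability of common knowledge under the clock semantics [9].

## 5 Model checking

### 5.1 Undecidability

**Lemma 5.1.** *Suppose $G$ is not tame. Then there are LTL formulas $\mathit{start}$ and $\mathit{goal}$, depending only on $\mathfrak A$, such that model checking*
$$\Phi=\Box(\mathit{start}\to C_G\neg \mathit{goal})$$
*is undecidable. Moreover, $\mathit{Hist}(\overline C_G\,\mathit{goal})$ is not regular in some structure.*

*Proof.* Choose an obstruction $H\subseteq G$ that contains no $a,b$ with $a\leadsto b$. Put $I=I(H)$. By Lemma 3.3,
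$$R_a\cap P_b\not\subseteq I\qquad\text{for all }a,b\in H. \tag{2}$$

**Configurations.** Let $M$ be a deterministic one-tape Turing machine whose accepting states have no moves. A configuration is a finite word of tape symbols, exactly one of which also carries a control state. Write $c\vdash c'$ if one move leads from $c$ to $c'$ without leaving the given cells. Read as words of letter pairs, the pairs with $c\vdash c'$ form a regular language.

Call $c$ *good* if $c\vdash^*c'$ for some accepting $c'$. By determinism, if $c\vdash c'$, then $c$ is good iff $c'$ is good. A configuration is *initial* if its tape is blank, of any length, with the initial state on the first cell.

Number the configuration symbols $1,\dots,r$, and let $r+1$ be a terminator. Encode $i$ by $0^i10^{r+2-i}$. Let $\hat c$ consist of $010$, the codes of the symbols of $c$, and the code of the terminator. The words $\hat c$ end in $0$ and do not contain $11$. None is a proper prefix of another.

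**The structure.** Suppose $c=c'$ or $c\vdash c'$. A *$(c,c')$-frame* is a word over $2^P$ of length $|\hat c|$ in which every $p\notin I$ has track $\hat c$ or $\hat c'$, and every $p\in I$ has track $010\dots0$. The frames form a regular language. It is prefix-free because $I\ne P$.

Let $L$ consist of the following words, where the letter $P$ makes all propositions true:

– any frame followed by $\varnothing^\omega$;

– a $(c,c)$-frame with $c$ initial, followed by $PP\varnothing^\omega$;

– a $(c,c)$-frame with $c$ accepting, followed by $PPP\varnothing^\omega$.

The language $L$ is $\omega$-regular and all its words begin with $\varnothing$. So we can construct $\mathcal T_0$ whose traces are the infinite words all of whose prefixes extend to words of $L$. A trace that begins with a frame belongs to $L$. Any other trace has only proper prefixes of frames as prefixes, so none of its tracks contains $11$.

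For $a\in H$, let $\mathcal T_a$ be $\mathcal T_0$ with its labels restricted to $R_a$. Put
$$D=\{d\in G: a\leadsto d\text{ for some }a\in H\}.$$
Then $D\cap H=\varnothing$. Also $R_d\ne\varnothing$ for $d\in D$, since otherwise $a\leadsto d\leadsto a$ for some $a\in H$. Each $d\in D$ gets a single trace, all of whose tracks are $0110^\omega$. All remaining agents get the single trace $\varnothing^\omega$. Thus tracks begin with $010$ for $\mathcal T_0$ and $H$, with $011$ for $D$, and with $000$ otherwise.

**The formulas.** Fix $p_0\in P$ and put
$$\mathit{start}=\neg p_0\wedge\bigcirc p_0\wedge\bigcirc^2p_0\wedge\bigcirc^3\neg p_0,\qquad \mathit{goal}=\bigwedge_{p\in P}(\bigcirc p\wedge\bigcirc^2p\wedge\bigcirc^3p).$$
On traces of $\mathcal T_0$, the formula $\mathit{start}$ holds exactly at the last position of a frame that is followed by $PP\varnothing^\omega$.

*Claim.* If $\rho[0\dots n]$ is the $(c_0,c_0)$-frame, then $(\rho,n)\models\overline C_G\,\mathit{goal}$ iff $c_0$ is good.

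Suppose $c_0$ is good. Consider a move $c\vdash c'$ and start from the $(c,c)$-frame. Let the agents $a\in H$ act one after another, each writing $\hat c'$ on all tracks outside $P_a$. Every intermediate word is a $(c,c')$-frame, so it extends to a trace of $\mathcal T_0$. Each step preserves the observation of the acting agent $a$, and is therefore permitted by $\langle\!\langle a\rangle\!\rangle$. After all agents have acted, every track outside $I$ carries $\hat c'$. Repeating this, we reach the $(c,c)$-frame of an accepting configuration $c$. One more step selects the continuation $PPP\varnothing^\omega$, which satisfies $\mathit{goal}$.

Suppose $c_0$ is not good. Call a vertex $(a,\sigma)$ of the view graph *safe* if either

(i) $a\in D$, or

(ii) $a\in H$ and $\sigma$ is the projection of a word of $L$ whose frame has length $n+1$ and is a $(c,c')$-frame with $c,c'$ not good.

No safe vertex is a $\mathit{goal}$-target. Indeed, $R_a\neq\varnothing$, and no track of $\sigma$ reads $111$ at positions $n+1,n+2,n+3$. We show that safe vertices have only safe successors. Consider an edge $(a,\sigma)\to(b,\tau)$ with $(a,\sigma)$ safe.

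– If $a\in D$ and $b\notin D$, the first three bits of the tracks force $R_a\cap P_b=\varnothing$. This implies $b\in D$, a contradiction.

– If $a\in H$ and $b\notin H$, they again force $R_a\cap P_b=\varnothing$. So $b\in D$.

– If $a,b\in H$, use (2) to choose $p\in(R_a\cap P_b)\setminus I$. In $\sigma$, and hence in $\tau$, the track of $p$ begins with a code $\hat e$ of length $n+1$ such that $e$ is not good. Let $\tau$ be the projection of $\rho'\in \mathit{Traces}(\mathcal T_0)$. The prefix $\rho'[0\dots n]$ extends to a word of $L$. As codes are prefix-free, this prefix is the frame of that word, and it is a $(c,c')$-frame with $e\in\{c,c'\}$. Neither $c$ nor $c'$ is good, so $(b,\tau)$ is safe.

The last two cases also apply to edges from the source, with $P$ in place of $R_a$. Hence all reachable vertices are safe, and Lemma 4.1 proves the claim.

By the claim, $\mathfrak T\models\Phi$ iff no initial configuration is good. This holds iff $M$ does not accept the blank tape, which is undecidable.

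For the last assertion, let $M$ decide $\{0^j1^j:j\ge1\}$ within the cells of its input and two end markers. Let $c_x$ be the starting configuration on input $x$, with the head on the left marker. The $(c_x,c_x)$-frame has the form $u\,g(x)\,v$ for fixed words $u,v$ and a homomorphism $g$. If $\mathit{Hist}(\overline C_G\,\mathit{goal})$ were regular, the claim would make $\{0^j1^j:j\ge1\}$ regular. ∎

When $G$ is itself an obstruction, all standpoints of $G$ in this construction are exact projections of $\mathcal T_0$. Undecidability therefore does not depend on agents being mistaken.

### 5.2 Space bounds

Replacing $C_G$ by $E_G^k$ increases the alternation depth, on which the general bounds of [1] depend. This cost can be avoided, because the inserted modalities have no temporal operators between them. Define the *nesting depth* of a formula by counting each $\langle\!\langle a\rangle\!\rangle$ and each $C_G$ as one level.

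**Theorem 5.2.** *Fix $\mathfrak A$ and $d\ge1$. Under the pure observation-based semantics, model checking formulas of nesting depth at most $d$ that use $C_G$ only for tame groups is in $(d-1)$-EXPSPACE. For $d=1$, this means PSPACE.*

*Proof.* We follow the bottom-up scheme of [1], but keep the automata nondeterministic as long as possible. Let $B_0$ denote a polynomial bound in the input size, and let $B_e$ denote an $e$-fold exponential of such a bound. We show by induction that, for a modal formula $\chi$ of depth $e$, an NFA for $\mathit{Hist}(\chi)$ of size $B_{e-1}$ is computable in space $B_{e-1}$.

Let $\chi=\langle\!\langle a\rangle\!\rangle\varphi$. Determinize the NFAs for the maximal modal subformulas of $\varphi$, if there are any. Form their product with $\mathcal T_a$, guessing the propositions outside $R_a$ at every step. The result has size $B_{e-1}$, and its paths carry the truth values of those subformulas. Treating these values as fresh propositions turns $\varphi$ into an LTL formula. Declare a state accepting if some path from it satisfies this formula. This is decidable in space polynomial in the product and in $\varphi$ [16]. Comparing input letters with state labels only on $P_a$ gives the required NFA.

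If $\psi$ is already a modal formula, an NFA for $\langle\!\langle b\rangle\!\rangle\psi$ needs no determinization. Take the product of the NFA for $\psi$ with $\mathcal T_b$, and compare input letters only on $P_b$. This multiplies the size by a polynomial. By Theorem 3.5, $\overline C_G\varphi$ is a disjunction of constantly many formulas $\langle\!\langle a_1\rangle\!\rangle\cdots\langle\!\langle a_m\rangle\!\rangle\varphi$ with $m$ bounded by a constant. Its NFA therefore also has size $B_{e-1}$.

Finally, search for a violating trace in the product of $\mathcal T_0$, the subset automata for the maximal modal subformulas, and a Büchi automaton for the negated LTL skeleton. This product can be generated on the fly [16], and each of its states takes $B_{d-1}$ bits. Guessing an accepting lasso and applying Savitch's theorem gives the bound. ∎

## 6 Conclusion

Among the five semantics of SLTL, common knowledge can cause undecidability only under the pure observation-based one. There, two patterns, triangles and crossing pairs, account for every undecidable case. In all decidable cases, common knowledge is reached at a level that depends on the architecture alone. This level is at most $2N-1$ for triangle-free groups in basic architectures, and it can be exponential when agents model propositions that they do not observe.

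We leave open the optimal constant in the exponent of Theorem 3.5(b), and the exact complexity of model checking when the architecture is part of the input.

## References

[1] R. Aghamov, C. Baier, T. Karimov, R. Majumdar, J. Ouaknine, J. Piribauer, T. Spork. Model checking linear temporal logic with standpoint modalities. arXiv:2502.20193, 2025.

[2] D. Berwanger, A. B. Mathew. Infinite games with finite knowledge gaps. arXiv:1411.5820, 2014.

[3] B. Bollig, M. Függer, T. Nowak, P. Zeinaty. Agent-alternation-free epistemic metric temporal logic with past: model checking and complexity. arXiv:2607.13981, 2026.

[4] R. Bozianu, C. Dima, C. Enea. Model checking an epistemic μ-calculus with synchronous and perfect recall semantics. TARK, 2013.

[5] L. Bozzelli, B. Maubert, A. Murano. On the complexity of model checking knowledge and time. ACM Transactions on Computational Logic, 2024.

[6] J. R. Büchi. On a decision method in restricted second order arithmetic. Logic, Methodology and Philosophy of Science, 1962.

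[7] S. Demri, P. A. Wałęga. Computational complexity of standpoint LTL. ECAI, 2024.

[8] M. C. Dourado, F. Protti, J. L. Szwarcfiter. Complexity aspects of the Helly property: graphs and hypergraphs. Electronic Journal of Combinatorics, DS17, 2009.

[9] K. Engelhardt, P. Gammie, R. van der Meyden. Model checking knowledge and linear time: PSPACE cases. LFCS, 2007.

[10] R. Fagin, J. Y. Halpern, Y. Moses, M. Y. Vardi. *Reasoning about Knowledge*. MIT Press, 1995.

[11] N. Gigante, L. Gómez Álvarez, T. S. Lyon. Standpoint linear temporal logic. KR, 2023.

[12] M. C. Golumbic, R. E. Jamison. The edge intersection graphs of paths in a tree. Journal of Combinatorial Theory B, 1985.

[13] R. van der Meyden. Common knowledge and update in finite environments. Information and Computation, 1998.

[14] R. van der Meyden, N. V. Shilov. Model checking knowledge and time in systems with perfect recall. FSTTCS, 1999.

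[15] K. Su, A. Sattar, G. Lv, Y. Zhang. Variable forgetting in reasoning about knowledge. Journal of Artificial Intelligence Research, 2009.

[16] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. Information and Computation, 1994.

## Appendix

## A Proof of Lemma 4.3

Let $a_1\dots a_m$ be reduced. If $m\le2$, its letters are distinct and $m\le N$. So assume $m\ge3$. Put $A_i=P_{a_i}$ and $I(s,t)=A_s\cap\dots\cap A_t$. We use three facts.

**(F1)** If $t\ge s+2$, then $A_s\cap A_t\supsetneq I(s,t)$. This restates (1), and it is invariant under reversing the word.

**(F2)** Among any three sets $A_i,A_j,A_k$, one contains the intersection of the other two. This is triangle-freeness.

**(F3)** If $s<t$, then $A_u\cap A_{u+1}=I(s,t)$ for some $s\le u<t$. Indeed, Lemma 3.3 gives positions $i,j\in[s,t]$ with $A_i\cap A_j=I(s,t)$. If $i=j$, replace $j$ by a neighbour of $i$ in $[s,t]$. By (F1), the two positions are adjacent.

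Put $I=I(1,m)$. Two positions $s,t$ *meet* if $A_s\cap A_t\ne I$. By (F1), positions at distance at least two meet. By (F2), the sets at three pairwise meeting positions have a common element outside $I$.

Call $u<m$ a *gap* if $u$ and $u+1$ do not meet. Gaps exist by (F3). Let $x$ be the first gap and $y$ the last.

**Step 1: the agents $a_y,\dots,a_m$ are pairwise distinct, and so are $a_1,\dots,a_{x+1}$.**

By symmetry, it suffices to prove the first assertion. It is clear if $y=m-1$, so let $y\le m-2$. Call $u<m$ *marked* if $I(u+1,m)\not\subseteq A_u$. The agent at a marked position does not occur later. We show that $y,\dots,m-1$ are all marked.

There is no gap after $y$, so (F3) gives $I(y+1,m)\ne I$. Since $A_y\cap A_{y+1}=I$, position $y$ is marked.

Now let $u\le m-2$ be marked. For $v,v'>u$ we have $A_v\cap A_{v'}\not\subseteq A_u$. By (F2), the sets $A_u\cap A_v$ and $A_u\cap A_{v'}$ are therefore comparable. Choose $v\ge u+2$ for which $A_u\cap A_v$ is least. By (F1), there is $q\in(A_u\cap A_v)\setminus I(u,v)$. By the choice of $v$, it belongs to $I(u+2,m)$. It also belongs to $A_u$, so $q\notin A_{u+1}$. Hence $u+1$ is marked.

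**Step 2: successive gaps are at distance at most two.**

Suppose $u<v$ are successive gaps with $v\ge u+3$. By (F1), there is $j$ with $u+1<j<v$ and
$$A_{u+1}\cap A_v\not\subseteq A_j.$$
There is no gap strictly between $u$ and $v$, so $j$ meets both $u+1$ and $v$.

The positions $u+1,j,v+1$ meet pairwise. A common element outside $I$ cannot lie in $A_v$, because $v$ is a gap. Thus $A_{u+1}\cap A_j\not\subseteq A_v$. In the same way, the positions $u,j,v$ give $A_j\cap A_v\not\subseteq A_{u+1}$. These three non-inclusions contradict (F2).

**Step 3: $y-x\le4$.**

Suppose $y\ge x+5$, and put $t=x+3$. By Step 2, one of $x+2$ and $x+3$ is a gap. So some $t'\in\{x+2,x+4\}$ does not meet $t$. Within each of the triples
$$(x+1,\,t,\,y+1),\qquad(x,\,t',\,y+1),\qquad(x,\,t,\,y),$$
all distances are at least two. Each triple therefore has a common element outside $I$. These elements lie, respectively, in
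$$(A_t\cap A_{y+1})\setminus A_x,\qquad(A_x\cap A_{y+1})\setminus A_t,\qquad(A_x\cap A_t)\setminus A_{y+1}.$$
This contradicts (F2).

**Step 4: counting.**

Let $\alpha=x+1$ and $\beta=m-y+1$ be the lengths of the prefix and the suffix in Step 1, and let $\delta=y-x$. Then $\alpha,\beta\le N$ and $m=\alpha+\beta+\delta-2$.

– If $\delta\le1$, then $m\le2N-1$.

– If $\delta=2$, every position of the suffix meets $x$. Since $x+1$ does not meet $x$, the agent $a_{x+1}$ is absent from the suffix. Hence $\beta\le N-1$ and $m\le2N-1$.

– If $\delta\in\{3,4\}$, every position of the suffix meets both $x$ and $x+1$. So the two agents $a_{x+1}$ and $a_x$ are absent from it, and $\beta\le N-2$. By symmetry, $\alpha\le N-2$. Hence $m\le2N-2$. ∎

## B Lower bounds for Theorem 3.5

**Lemma B.1.** *Suppose every agent of $G$ observes a proposition that no other agent observes. If some reduced word $a_1\dots a_m$ with $m\ge2$ contains exactly the agents of $G$, then $G$ does not collapse at level $m-1$.*

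*Proof.* For $0\le i\le m$ and $p\in P$, let $\lambda_i(p)$ be the largest $j\in[1,i]$ with $p\notin P_{a_j}$, and let $\lambda_i(p)=0$ if there is none. Define $\rho_i\in(2^P)^\omega$ as follows. At a position $j\le m$, the proposition $p$ holds iff $j=\lambda_i(p)>0$. After position $m$, all propositions are false if $i<m$, and all are true if $i=m$. For $s<t$, the words $\rho_s$ and $\rho_t$ then agree on $p$ up to time $m$ iff $p\in P_{a_u}$ for all $s<u\le t$.

Let $\mathcal T_0$ have the single trace $\rho_0$. For $a\in G$, let $\mathcal T_a$ have exactly the traces $\rho_i|_{R_a}$ with $i\geq1$ and $a_i=a$. These finitely many eventually constant words all begin with $\varnothing$, so such systems exist.

The view graph at $(\rho_0,m)$ has the vertices $v_i=(a_i,\rho_i|_{R_{a_i}})$ and contains the path $\rho_0\to v_1\to\dots\to v_m$. By (1), it has no edge $v_s\to v_t$ with $t\ge s+2$. It has no edge $\rho_0\to v_t$ with $t\ge2$, because $P_{a_t}\not\subseteq P_{a_{t-1}}$.

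The only target for $\gamma=\bigcirc\bigwedge_{p\in P}p$ is $v_m$. Hence $(\rho_0,m)$ satisfies $E_G^{m-1}\neg\gamma$ but not $C_G\neg\gamma$. ∎

In both constructions below, the *audience* of a proposition is the set of agents that observe it. A triangle requires three propositions whose audiences have at least two members and are pairwise incomparable.

**Part (a).** Let $G=\{1,\dots,N\}$ and
$$R_j=P_j=\{z_j,\;p_{j+1}\}\cup\{p_i:1\le i<j\}.$$
Only agent $j$ observes $z_j$. If $j\ge i+2$, the audience of $p_j$ is contained in that of $p_i$. Among any three indices, two differ by at least two, so there is no triangle.

The word
$$N,\;N-1,\;\dots,\;2,\;1,\;2,\;\dots,\;N$$
has length $2N-1$ and is reduced. To see this, take two positions at distance at least two. If the letter $1$ lies strictly between them, then $p_1$ witnesses (1). Otherwise they carry agents $i$ and $j\ge i+2$, with $i+1$ in between, and $p_{i+1}$ witnesses (1). Lemma B.1 applies.

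**Part (b).** Let $N=2k$. For $1\le i\le k$, take two agents $b_i,c_i$ of *rank* $i$. Order the agents by
$$c_k\prec\dots\prec c_1\prec b_1\prec\dots\prec b_k.$$
The propositions are as follows:

– $x_i$ is observed by $b_i$ and by all agents of rank less than $i$;

– $y_i$ is observed by $c_i$ and by all agents of rank less than $i$;

– $z_a$ is observed by $a$ alone.

Put $R_a=P_a\cup\{z_d:a\prec d\}$. Then $R_a\cap P_d\not\subseteq P_a$ only if $a\prec d$, so there is no crossing pair. For $i<j$, the audiences of $x_i$ and $y_i$ are contained in those of $x_j$ and $y_j$, so there is no triangle.

Define $w_0=\varepsilon$ and $w_i=w_{i-1}\,b_i\,c_i\,w_{i-1}$. The word $w_k$ has length $2^{k+1}-2$, and its adjacent letters differ. To verify (1), consider a factor of length at least three, and let $i$ be its largest rank. It lies within a copy of $w_i$, in which $b_i$ and $c_i$ each occur once.

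– If the factor ends in $b_i$, its first letter has smaller rank, and $z_{b_i}$ witnesses (1).

– If it begins with $c_i$, its last letter $d$ has smaller rank, and $z_d$ witnesses (1).

– Otherwise it contains both $b_i$ and $c_i$. If $c_i$ is not its last letter, then $x_i$ is observed at both ends but not by $c_i$. If $c_i$ is its last letter, then $b_i$ is an interior letter, and $y_i$ is observed at both ends but not by $b_i$.

Thus $w_k$ is reduced. By Lemma B.1, the group does not collapse below level $2^{k+1}-2$. ∎
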